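\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\J}{\mathcal J}
\newcommand{\sff}{\mathsf f}
\newcommand{\sfg}{\mathsf g}
\newcommand{\sfh}{\mathsf h}
\newcommand{\sfr}{\mathsf r}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Null limits of empirical Wasserstein distances\\ for general densities in the plane}
\author{Claude}
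\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite space the null limit of the empirical Wasserstein distance follows from a delta method. For continuous distributions in the plane that method fails. We derive the null limit of the empirical $1$-Wasserstein distance for a class of planar densities $\rho$ that contains every log-concave density and every positive H\"older density on a bounded Lipschitz domain. The fluctuations have order $(n\log n)^{-1/2}$. The limit is a weighted sum of centered $\chi^2$ variables, with weights proportional to the inverse eigenvalues of $-\rho^{-1}\dv(\sqrt\rho\,\nabla)$. The same limit holds for data binned on a dyadic grid, at whatever speed the mesh tends to zero. When the density vanishes to high order along a line, both the rate and the limit change, and we obtain a family of laws that approaches the limit for a two-point space.
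\end{abstract}

\section{Introduction}

To test a hypothesis with the Wasserstein distance one must know how the statistic fluctuates when the hypothesis is true. Sommerfeld and Munk (2018) answered this for measures on a finite space, and applied their result to planar data after binning. For the underlying continuous problem they pointed to the theorem of Ajtai, Koml\'os and Tusn\'ady (1984), by which the distance between two uniform samples in the square has order $\sqrt{\log n/n}$. They observed that no delta method can produce this rate, and asked whether a distributional limit exists at all.

For statistical use the question has to be answered for a general sampling distribution, since the data are rarely uniform and the distance is not invariant under a change of variables. This paper gives such an answer for the distance of order one in the plane. It also shows how the finite-space limit passes into the continuous one.

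\paragraph{Wasserstein distance}
For a signed measure or distribution $\xi$ on $\R^2$ of total mass zero, put
\[
\|\xi\|_\KR=\sup\{\langle\xi,v\rangle: v\text{ is $1$-Lipschitz}\}.
\]
The Wasserstein distance of order one is $W_1(\mu,\mu')=\|\mu-\mu'\|_\KR$. We write $\langle-\dv j,v\rangle=\int j\cdot\nabla v$, extending vector fields by zero where necessary. Thus $\|\dv j\|_\KR\le\int|j|$.

\paragraph{Binning}
For $\delta\in\{2^{-1},2^{-2},\dots\}$, let $\xi^\delta$ be obtained from $\xi$ by moving the mass of each dyadic square of side $\delta$ to its center, and let $\xi^0=\xi$. Fix any sequence of meshes $\delta=\delta_n\to0$. The choice $\delta_n=0$ means no binning. Let $\hat\mu_n$ and $\hat\mu'_{n'}$ be the empirical measures of independent samples from a law $\mu$ with density $\rho$, and set
\[
\hat W_n=W_1(\hat\mu_n^\delta,\mu^\delta),\qquad
\hat W_{n,n'}=W_1\bigl(\hat\mu_n^\delta,(\hat\mu'_{n'})^\delta\bigr),\qquad
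T=\frac1{4\pi}\log(n\wedge\delta^{-2}).
\]

\subsection{Overview of main results}

\paragraph{Distributional limits}
Theorem \ref{thm:main} states that
\begin{equation}\label{eq:intro}
\sqrt{nT}\,(\hat W_n-\E\hat W_n)\Rightarrow\frac\kappa2\sum_{k\ge1}\frac{G_k^2-1}{\lambda_k}.
\end{equation}
Here the $G_k$ are independent standard normal variables, $\kappa$ is a universal constant, and the $\lambda_k$ are the positive Neumann eigenvalues of $-\rho^{-1}\dv(\sqrt\rho\,\nabla)$. The theorem also covers two samples and local alternatives. Its assumptions allow unbounded supports and densities that vanish at the boundary. In particular they hold for normal distributions (Theorem \ref{thm:classes}).

\paragraph{Proof strategy}
The cost is that of a flux $j$ with prescribed divergence. Averaging over the fine scales of the sample replaces the integrand $|j|$ by an effective integrand, which for small $j$ is approximately
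\[
\kappa\sqrt{\rho T}+\frac{\kappa|j|^2}{2\sqrt{\rho T}}.
\]
This explains the operator in \eqref{eq:intro}. However, we can justify the replacement only up to an error of about $T^{-1/3}$ (Theorem \ref{thm:eff}), whereas the fluctuations have order $T^{-1/2}$. The bound shows that the optimal potential responds linearly to the data on most scales. It does not show this on the largest scales, which carry the fluctuations.

The main step (Theorem \ref{thm:lin}) closes this gap. We compare the optimizers for two configurations which agree on the largest scales, have opposite signs on intermediate scales, and are reflections of each other inside every small cell. Convexity gives an inequality between them in each cell. A Gaussian shift of bounded cost turns that inequality into an approximate identity. The argument is local, which is why it applies to general densities.

\paragraph{Explicit limiting distribution across a valley}
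If $\rho$ vanishes like $|x_1|^\gamma$ along a line that splits the support, the flux across that line leaves the quadratic regime. For a model density with $\gamma>3$ we obtain the rate $\sqrt n\,T^{1/\gamma}$ and a centered multiple of $|G_1|^{1+2/\gamma}$ as the limit (Theorem \ref{thm:valley}).

\paragraph{Fine grids}
The finite-space limit variable itself converges, after standardization, to the law in \eqref{eq:intro} as the grid is refined. It remains a valid approximation to the statistic with as many as $n/(\log n)^7$ bins (Corollary \ref{cor:grid}).

\subsection{Related work}

\paragraph{Empirical Wasserstein distances}
The null limit of $W_1$ on the line is due to del Barrio, Gin\'e and Matr\'an (1999). The finite-space result was extended to countable spaces by Tameling et al.\ (2019) and to Donsker classes of potentials by Hundrieser et al.\ (2024). The Lipschitz functions in the plane are not such a class when $\mu$ has a density. The central limit theorem of del Barrio and Loubes (2019) holds in every dimension but degenerates under the null hypothesis. See del Barrio et al.\ (2025) for a survey. The closest results are those of Feng and Mordant (2026) and Feng (2026). They obtain null limits for the quadratic cost and the uniform law on the flat torus, and these are non-Gaussian in dimensions two and three.

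\paragraph{Random matching}
For the quadratic cost, the linearization proposed by Caracciolo et al.\ (2014) was made rigorous by Ambrosio, Stra and Trevisan (2019). Non-constant densities were studied by Benedetto and Caglioti (2020) and by Ambrosio, Goldman and Trevisan (2022). For other exponents and uniform samples, exact first-order asymptotics were obtained by Armegioiu et al.\ (2026) through a Gaussian variational problem; see also Huang et al.\ (2026). We claim no novelty for the first-order constant. Theorem \ref{thm:eff} is a statement of that type, and we prove it in full because we need its error term.

\paragraph{Tools}
Constructions that proceed one scale at a time go back to Ajtai et al.\ (1984). Our use of them, and of coarse-grained fluxes, is influenced by stochastic homogenization (Armstrong et al., 2019; Chatzigeorgiou et al., 2022). We also use the monotonicity method of Minty (1962), a quantitative form of the div--curl lemma (Murat, 1978), and the sharp Lipschitz truncation of M\"uller (1999). The logarithmic cutoff in the Gaussian shift is the one familiar from the Mermin--Wagner argument. Passing from potentials to costs by a variance inequality follows del Barrio and Loubes (2019).

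\paragraph{Organization of the paper}
Section \ref{sec:lim} states the limit theorems and derives them from Theorems \ref{thm:eff} and \ref{thm:lin}. Section \ref{sec:app} gives two statistical consequences, and Section \ref{sec:dis} discusses limitations. The remaining proofs are in the appendix.

\section{Distributional limits}\label{sec:lim}

\subsection{Main result}

Put $w=\sqrt\rho$ and $\nu=w\,dx$, and let $L^2_0(\mu)$ be the space of centered functions in $L^2(\mu)$. For $f\in L_0^2(\mu)$, let $\Psi f$ be the element of the closure of $\{\nabla v:v\text{ Lipschitz}\}$ in $L^2(\nu)$ that satisfies
\begin{equation}\label{eq:Psi}
\int\Psi f\cdot\nabla v\,d\nu=\int fv\,d\mu\qquad\text{for all Lipschitz }v,
\end{equation}
if there is one. So $\Psi f$ is the gradient of the weak Neumann solution of $-\dv(\sqrt\rho\,\nabla\phi)=\rho f$. We make three assumptions, with constants $C,c>0$.
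\begin{enumerate}
\item[(A1)] $\int|x|^6d\mu<\infty$, and $\int|\rho(x+h)-\rho(x)|\,dx\le C|h|^c$ for all $h\in\R^2$.
\item[(A2)] $\Psi$ is defined on $L^2_0(\mu)$ and compact. The eigenvalues $1/\lambda_1\ge1/\lambda_2\ge\dots$ of $\Psi^*\Psi$ satisfy $\lambda_k\ge ck$.
\item[(A3)] For $\|f\|_{L^2(\mu)}\le1$ and $\Theta\ge1$ there is a $\Theta$-Lipschitz $\psi$ with $\int|\Psi f-\nabla\psi|^2d\nu\le C/\Theta$.
\end{enumerate}
By (A1) and the Cauchy--Schwarz inequality, $\nu$ is finite. We denote by $e_k$ orthonormal eigenfunctions of $\Psi^*\Psi$.

To define $\kappa$, let $\sff$ be the even analytic function, and $\sfh,\sfg$ the functions, given by
\begin{equation}\label{eq:ode}
(r\sff)'=\frac1\sff+r^2,\quad\sff(0)=1,\qquad
\sfh(r)=\kappa\exp\Bigl(-\int_0^r\frac{t\,dt}{\sff(t)}\Bigr),\qquad
\sfg=(1+r^2\sff)\sfh.
\end{equation}
We fix $\kappa$ by requiring $\sfg'(\infty)=1$. Section \ref{sec:effproof} shows that this is well defined. Numerically, $\kappa\approx0.852$.

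\begin{thm}\label{thm:main}
Assume (A1)--(A3) and let $n\to\infty$, $\delta_n\to0$.
\begin{enumerate}[a)]
\item \textbf{(One sample, null hypothesis)}
\[
\sqrt{nT}\,(\hat W_n-\E\hat W_n)\Rightarrow\frac\kappa2\sum_{k\ge1}\frac{G_k^2-1}{\lambda_k}.
\]
\item \textbf{(One sample, local alternative)} Let the sample be drawn from $(1+h/\sqrt n)\mu$, where $h\in L^2_0(\mu)$ is bounded, and put $h_k=\int he_k\,d\mu$. With the centering of a),
\[
\sqrt{nT}\,(\hat W_n-\E_\mu\hat W_n)\Rightarrow\frac\kappa2\sum_{k\ge1}\frac{(G_k+h_k)^2-1}{\lambda_k}.
\]
\item \textbf{(Two samples, null hypothesis)} If $n'/n$ has a limit in $(0,\infty)$, then
\[
\sqrt{\frac{nn'T}{n+n'}}\,(\hat W_{n,n'}-\E\hat W_{n,n'})\Rightarrow\frac\kappa2\sum_{k\ge1}\frac{G_k^2-1}{\lambda_k}.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:classes}
Assumptions (A1)--(A3) hold in each of the following cases.
\begin{enumerate}[a)]
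\item $\rho=e^\chi\rho_1$, where $\rho_1$ is any log-concave density on $\R^2$ and $\chi$ is bounded with bounded first and second derivatives.
\item $\rho$ is positive and H\"older continuous on the closure of a bounded connected Lipschitz domain, and vanishes outside it.
\end{enumerate}
\end{thm}

The proof of Theorem \ref{thm:main} has three parts:
\begin{enumerate}[i)]
\item replacing the data by a mostly Gaussian noise and the cost by a smooth one;
\item computing the effective cost of a coarse flux;
\item showing that the coarse flux is proportional to the gradient of the potential.
\end{enumerate}

\subsection{A regularized model}

From now on $n$ is large. Constants $C,c>0$ may depend on $\rho$, on fixed exponents and on the limit of $n'/n$. Put
\[
K=e^{(\log T)^2},\qquad b=\lceil(\log T)^3\rceil,\qquad a=\kappa/\sqrt T,\qquad\langle x\rangle=(1+|x|^2)^{1/2}.
\]
A quantity is \emph{moderate} if it is at most $K^C$, and \emph{negligible} if it is at most $Ce^{-cb}$. A moderate multiple of a negligible quantity is negligible, and $K^{-c}$ is smaller than every power of $T$. We write $x\lesssim y$, or $x=\tO(y)$, if $|x|\le C(\log T)^Cy$.

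A \emph{cell of level $l$} is a dyadic square of side $2^{-l}$. The operator $A_l$ replaces a function by its averages over these cells. Cells of level $b$ are called \emph{top cells}. Let $N$ be the largest level with $2^N\le e^{2\pi T}/K$, and let $\cW$ be white noise on $\R^2$. The formula $\iota f=f/w-\int fw$ defines a contraction $\iota:L^2(dx)\to L^2_0(\mu)$, with adjoint $\iota^*e=we$. Finally, $\xi_n$ stands for $\sqrt n(\hat\mu_n-\mu)$ or for $\sqrt{nn'/(n+n')}(\hat\mu_n-\hat\mu'_{n'})$, so that the statistic of interest is $\|\xi_n^\delta\|_\KR$.

\begin{lem}\label{lem:model}
Assume (A1) and fix a large $C_0$. There are a square $D=[-R,R]^2$ with integer $R\le T^C$, a function $w_0$ vanishing outside $D$, and a random function
\[
\zeta=\alpha+(A_N-A_b)\cW+\eta
\]
on $D$, coupled with the data, such that the following hold.
\begin{enumerate}[a)]
\item On $D$, $w_0$ is constant on top cells and $T^{-C}\le w_0\le T^C$. Moreover $\int w_0^2=1$ and
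$\int\langle x\rangle^5|w^2-w_0^2|+\int|w-w_0|\le T^{-C_0}$.
\item $\alpha$ is the projection of $\cW$ on the space $\cH$ of functions on $D$ that are constant on top cells and orthogonal to $w_0$.
\item $\eta$ is centered and independent of $\cW$, and $A_N\eta=0$. It is the image of a standard Gaussian vector under a map into $L^2(D)$ with moderate Lipschitz constant. For $b\le l\le N$, its law is invariant under reflecting every cell of level $l$ through its center. On each cell of level $N$ we have $\eta=-\dv j$ for a field with zero normal trace and $\E\fint|j|^2\lesssim1$.
\item $\E\|\xi_n^\delta-w_0\zeta\|_\KR+\E\|w_0\alpha-\rho\,\iota\alpha\|_\KR\le T^{-2}$.
\end{enumerate}
\end{lem}

For random fields on $D$ we write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P\otimes w_0dx)$ and $(\cdot,\cdot)$ for the inner product when $r=2$. For $l\ge b$ let $\cF_l=\sigma(A_l\zeta)$ and
\[
\Pi_lX=\E[A_lX\mid\cF_l].
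\]
The $\Pi_l$ are increasing orthogonal projections, and they contract $\|\cdot\|_1$.

Let $\epsilon=1/K$ and $L(z)=\sqrt{\epsilon^2+|z|^2}+\epsilon|z|^2/2$, with convex conjugate $L^*$. For $\xi$ with finite norm $\|\xi\|_{-1}=\sup\{\langle\xi,v\rangle:\int_D|\nabla v|^2\le1\}$, put
\[
F(\xi)=\min_{-\dv(w_0z)=\xi}\int w_0L(z)=\max_{u\in H^1(D)}\Bigl\{\langle\xi,u\rangle-\int w_0L^*(\nabla u)\Bigr\}.
\]
The optimizers satisfy $\nabla u=\nabla L(z)$, and $F$ is convex with derivative $u$. We put $p=\nabla u/a$. Unless stated otherwise, $F,u,p,z$ refer to $\xi=w_0\zeta$.

\begin{lem}\label{lem:reg}
\begin{enumerate}[a)]
\item For every $\xi$ we have $0\le F(\xi)-\|\xi\|_\KR\le K^{-1/10}(1+\|\xi\|_{-1}^2)$. There is a $1$-Lipschitz $v$ with $\|\nabla u-\nabla v\|_{L^2(D)}\le K^{-1/10}(1+\|\xi\|_{-1})$.
\item The maps $\xi\mapsto p$ and $\xi\mapsto z$ vanish at $0$ and have moderate Lipschitz constants from $\|\cdot\|_{-1}$ to $L^2(D)$.
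\item For $\xi=w_0\zeta$ we have $\E\|\xi\|_{-1}^2\le T^C$, and $\operatorname{Var}(\|\xi\|_\KR\mid\alpha)$ is negligible. If $X$ is the image of $\xi$ under any map as in b) and $b\le l\le N-b$, then $\|A_lX-A_l\Pi_{l+b}X\|_2$ is negligible.
\end{enumerate}
\end{lem}

Under (A2), the part $\alpha$ has a cheap flux. The covariance of $\iota\alpha$ is at most the identity and has rank at most $T^C4^b$. Hence
\begin{equation}\label{eq:Q}
\cQ:=\int|\Psi\iota\alpha|^2d\nu\qquad\text{satisfies}\qquad\E\cQ\le\sum_{k\le T^C4^b}\lambda_k^{-1}\lesssim1.
\end{equation}
Let $y^\alpha=(w/w_0)\Psi\iota\alpha$ on $D\cap\{w\le2w_0\}$, and $y^\alpha=0$ elsewhere. The omitted set has $\nu$-measure at most $2T^{-C_0}$. By Cauchy--Schwarz and Lemma \ref{lem:model}d),
\begin{equation}\label{eq:yalpha}
\|y^\alpha\|_2\lesssim1,\qquad\E\|w_0\alpha+\dv(w_0y^\alpha)\|_\KR\le T^{-1}.
\end{equation}

\subsection{The effective cost}

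Put $V(s,y)=\sqrt s\,\sfg(|y|/\sqrt s)$, and let $V^*(s,\cdot)$ be the convex conjugate of $V(s,\cdot)$. In Section \ref{sec:effproof} we show that $\partial_sV=\frac12\sqrt{\det D^2V}$ and that
\begin{equation}\label{eq:V}
\begin{gathered}
V(s,0)=\kappa\sqrt s,\qquad V(s,y)\ge|y|,\qquad|\nabla V|<1,\qquad0<D^2V\le Cs^{-1/2},\\
|\nabla V(s,y)-\kappa s^{-1/2}y|\le Cs^{-3/2}|y|^3,\qquad D^2V^*(s,q)\le C\sqrt s\quad\text{for }|q|\le\tfrac12.
\end{gathered}
\end{equation}

\begin{thm}\label{thm:eff}
Assume (A1), fix $0<\beta<1/3$ and let $b\le m\le T^{3/4}$. There are numbers $S=T+\tO(m)$ and $\varepsilon\lesssim T^{-\beta}$ with the following property. For all $\cF_m$-measurable square integrable fields $y$ and $q$ with $q=A_mq$ and $|q|\le1-T^{-2}$,
\begin{align}
\E\bigl[\|\xi-A_m\xi-\dv(w_0y)\|_\KR\bigm|\cF_m\bigr]&\le\int w_0V(S,A_my)+\varepsilon\int w_0\bigl(1+|y-A_my|^2\bigr),\label{eq:U}\\
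\E[F\mid\cF_m]&\ge\int w_0\bigl(q\cdot\Pi_mz-V^*(S,q)\bigr)-\varepsilon.\label{eq:L}
\end{align}
\end{thm}

\begin{rem}\label{rem:mean}
Under (A1) and (A2), the choice $m=b$, $y=y^\alpha$, $q=0$ gives
\[
\sqrt n\,\E\hat W_n=\kappa\sqrt T\int\sqrt\rho+\tO(T^{-\beta}).
\]
The mean therefore exceeds the fluctuations by a factor of order $T$, and centering is necessary.
\end{rem}

\subsection{Linear response of the potential}

\begin{thm}\label{thm:lin}
Assume (A1) and (A2), and put $\bar p=\E[p\mid\alpha]$ and $\bar z=\E[z\mid\alpha]$. There is a level $k\ge T^{0.7}$ such that
\[
\|A_k\bar p\|_2^2\lesssim T^{0.17},\qquad\|A_k(\bar p-\bar z)\|_1\lesssim T^{-0.19}.
\]
\end{thm}

Since $-\dv(w_0\bar z)=w_0\alpha$, this says that $\E[u\mid\alpha]/a$ nearly solves a linear equation. It takes the place of the Hadamard derivative in the finite-space argument.

\subsection{Proof of Theorem \ref{thm:main}}

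\paragraph{A linear equation for the potential}
Let $\bar u=\E[u\mid\alpha]$. The $1$-Lipschitz functions form a convex set. So by Lemma \ref{lem:reg} there is an $\alpha$-measurable $1$-Lipschitz $\tilde u$ on $\R^2$ with $\E\|\nabla\bar u-\nabla\tilde u\|^2_{L^2(D)}\le K^{-c}$. Let $\varphi$ be a mollifier of radius $2^{-k/2}$ and put $v=\varphi*\tilde u/a$. Then $|\nabla v|\le1/a$.

The operator $\varphi*(I-A_k)$ has norm at most $C2^{-k/2}$ on $L^2(dx)$. Convolution with $\varphi$ commutes with multiplication by $w_0$ outside a neighborhood of the edges of the top cells, and this neighborhood has negligible area. Theorem \ref{thm:lin} and Lemma \ref{lem:model}a) therefore give
\[
\E\int|\nabla v|^2d\nu\lesssim T^{0.17},\qquad\E\int|w\nabla v-\varphi*(w_0\bar z)|\,dx\lesssim T^{-0.19}.
\]
Also $-\dv\varphi*(w_0\bar z)=\varphi*(w_0\alpha)$, which is within $2T^{-2}$ of $\rho\,\iota\alpha$ in expected $\KR$-norm. By \eqref{eq:Psi} and \eqref{eq:Q}, the field $X=\nabla v-\Psi\iota\alpha$ satisfies
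\[
\E\int|X|^2d\nu\lesssim T^{0.17},\qquad\E\sup_{\psi\ 1\text{-Lipschitz}}\int X\cdot\nabla\psi\,d\nu\lesssim T^{-0.19}.
\]
We apply (A3) with $\Theta=T^{0.18}$ and obtain
\begin{equation}\label{eq:Xsmall}
\E\sup_{\|e\|_{L^2(\mu)}\le1}\int X\cdot\Psi e\,d\nu\lesssim\Theta T^{-0.19}+(T^{0.17}/\Theta)^{1/2}\lesssim T^{-0.005}.
\end{equation}

\paragraph{From the potential to the cost}
Consider $\Phi(\alpha)=\E[F\mid\alpha]/a-\cQ/2$ as a function on $\cH$. Its derivative in the direction of a unit vector $f\in\cH$ is
\[
a^{-1}\int\bar u\,w_0f\,dx-\int\Psi\iota\alpha\cdot\Psi\iota f\,d\nu.
\]
Since $\int w_0f=0$, the Poincar\'e inequality on $D$ lets us replace $\bar u/a$ by $v-v(0)$. Next, $|v-v(0)|\le|x|/a$ and Lemma \ref{lem:model}a) let us replace $w_0f$ by $\rho\,\iota f$. Both errors tend to zero in mean, uniformly in $f$. By \eqref{eq:Psi}, what remains is $\int X\cdot\Psi\iota f\,d\nu$. Hence $\E|\nabla\Phi|\to0$ by \eqref{eq:Xsmall}.

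The Gaussian inequality $\E|\Phi-\E\Phi|\le\sqrt{\pi/2}\,\E|\nabla\Phi|$ (Pisier, 1986) and Lemmas \ref{lem:model} and \ref{lem:reg} now give
\begin{equation}\label{eq:rep}
\E\Bigl|\sqrt T\bigl(\|\xi_n^\delta\|_\KR-\E\|\xi_n^\delta\|_\KR\bigr)-\frac\kappa2(\cQ-\E\cQ)\Bigr|\to0.
\end{equation}

\paragraph{Parts a) and c)}
Let $\pi_\cH$ be the projection on $\cH$. The range of $\iota^*$ is orthogonal to $w$, and $w_0\to w$ in $L^2(dx)$. Hence $\pi_\cH\iota^*\to\iota^*$ strongly. By (A2), $\Psi^*\Psi$ is Hilbert--Schmidt, so $\pi_\cH\iota^*\Psi^*\Psi\iota\pi_\cH\to\iota^*\Psi^*\Psi\iota$ in Hilbert--Schmidt norm. It follows that $\cQ-\E\cQ\to\sum_k(G_k^2-1)/\lambda_k$ in $L^2$, where $G_k=\cW(we_k)$. With \eqref{eq:rep} this proves a) and c).

\paragraph{Part b)}
Under $\mu$, the log-likelihood ratio is $\int h\,d\xi_n-\frac12\int h^2d\mu+o_P(1)$. If $h$ is Lipschitz, the integrals of $h$ against $\xi_n-\xi_n^\delta$ and against $w_0(\zeta-\alpha)$ are centered with variance tending to zero. Lemma \ref{lem:model}d) then gives $\int h\,d\xi_n-\cW(wh)\to0$ in probability. This extends to all $h\in L^2_0(\mu)$ by approximation. The statistic and the log-likelihood ratio therefore converge jointly, and Le Cam's third lemma replaces $G_k$ by $G_k+h_k$.\qed

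\subsection{Explicit limiting distribution across a valley}

Some condition like (A2) is needed, even for a density that is smooth on a convex support.

\begin{thm}\label{thm:valley}
Let $\gamma>3$ and $\rho(x)=\frac{\gamma+1}2|x_1|^\gamma$ on $[-1,1]\times[0,1]$. As $n\to\infty$ and $\delta_n\to0$,
\[
\sqrt n\,T^{1/\gamma}(\hat W_n-\E\hat W_n)\Rightarrow c_\gamma\bigl(|G_1|^{1+2/\gamma}-\E|G_1|^{1+2/\gamma}\bigr),
\]
where $c_\gamma=(2\gamma+2)^{-1/\gamma}\int_0^\infty t^{\gamma/2}\bigl(\sfg(t^{-\gamma/2})-\kappa\bigr)dt$. The same holds for two samples as in Theorem \ref{thm:main}c), with $nn'/(n+n')$ in place of $n$.
\end{thm}

As $\gamma\to\infty$, the mass concentrates on two segments at distance $2$, and $c_\gamma\to1$. The limit becomes $|G_1|-\E|G_1|$. This is the centered limit of Sommerfeld and Munk (2018) for two equal atoms at distance $2$.

\begin{proof}
Assumption (A1) holds. We use Theorem \ref{thm:eff} with $m=b$ and $\beta>1/\gamma$, and take $C_0$ large in terms of $\gamma$. Write $\iota\alpha=G\sgn(x_1)+f$, where $f$ has $\mu$-integral zero on each half of the rectangle. The variable $G$ is centered normal, with variance tending to one. The density is log-concave on each half. Theorem \ref{thm:classes} and the construction of \eqref{eq:yalpha} thus give a field $y'$ with $\|y'\|_2\lesssim1$ and $\E\|\rho f+\dv(w_0y')\|_\KR\le T^{-1}$.

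The field $j=\frac G2(1-|x_1|^{\gamma+1},0)$ on the rectangle satisfies $-\dv j=G\sgn(x_1)\rho$. Let $y^0=j/w$ on the part of the rectangle where $|x_1|>1/T$, and $y^0=0$ elsewhere. For $y=y^0+y'$ we get $\E\|w_0\alpha+\dv(w_0y)\|_\KR\le C/T$.

On the rectangle, $q=\nabla V(S,y^0)$ is the gradient of a $1$-Lipschitz function of $x_1$. We extend it as such, with $q=0$ for $|x_1|>1$. Testing the equation for $\bar z$ with that function gives $\E|\int w_0q\cdot(\bar z-y)|\le C/T$. Both $y^0$ and $q$ differ negligibly in $\|\cdot\|_2$ from their averages over top cells.

Now apply \eqref{eq:U} to $y$ and \eqref{eq:L} to $(1-T^{-2})A_bq$. By Jensen's inequality and \eqref{eq:V}, both bounds reduce to $\int wV(S,y^0)$, up to an error whose expected modulus is $\tO(T^{-\beta}+\|q\|_2)$. Since $|q|\le C\min(1,|G|/(w\sqrt T))$ on the rectangle, we have $\|q\|_2^2\le CT^{-1/2-1/\gamma}$. The error is therefore $o(T^{-1/\gamma})$. By Lemmas \ref{lem:model} and \ref{lem:reg}, $\|\xi_n^\delta\|_\KR$ equals, up to a constant and such an error,
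\[
\sqrt S\int_{|x_1|>1/T}w\Bigl(\sfg\bigl(|j|/(w\sqrt S)\bigr)-\kappa\Bigr)dx.
\]
Substitute $|x_1|=t\,\bigl(G^2/((2\gamma+2)S)\bigr)^{1/\gamma}$, so that $w\sqrt S=|G|t^{\gamma/2}/2$. We have $0\le\sfg(r)-\kappa\le C\min(r,r^2)$. By dominated convergence, $T^{1/\gamma}$ times the last display differs from $c_\gamma|G|^{1+2/\gamma}$ by $o(1)$ in $L^1$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Testing the null: fine grids}

Suppose that $\mu$ has bounded support, so that $\mu^\delta$ lives on a finite set. For fixed $\delta$, Sommerfeld and Munk (2018, Theorem 1) proved that
\[
\sqrt n\,\hat W_n\Rightarrow M_\delta:=\max\Bigl\{\sum_x\mathbf G_xu_x:\ u_x-u_{x'}\le|x-x'|\Bigr\},
\]
where $\mathbf G$ is centered Gaussian with the multinomial covariance of $\mu^\delta$. Their simulations suggested that the size of the grid has little effect on the quality of this approximation.

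\begin{cor}\label{cor:grid}
Let $\mu$ have bounded support and satisfy (A1)--(A3).
\begin{enumerate}[a)]
\item As $\delta\to0$, $\sqrt{\log(1/\delta)/(2\pi)}\,(M_\delta-\E M_\delta)$ converges to the law in \eqref{eq:intro}.
\item If $\delta_n\to0$ and $n\delta_n^2\ge(\log n)^7$, then $\sup_t|\mathbb P(\sqrt n\,\hat W_n\le t)-\mathbb P(M_{\delta_n}\le t)|\to0$.
\end{enumerate}
\end{cor}

\begin{proof}
For fixed $\delta$, the second moments of $\sqrt n\,\hat W_n$ are bounded, so its mean converges to $\E M_\delta$. Part a) follows from Theorem \ref{thm:main} by letting $\delta_n$ decrease slowly enough.

For b), Poissonize and couple the bin counts with normal variables as in Section \ref{sec:modelproof}. The error satisfies the hypothesis of \eqref{eq:dyadic} with a boundedly supported measure $\sigma$ of mass at most $Cn^{-1/2}\sum_x\mu^\delta(\{x\})^{1/2}\le C(n\delta^2)^{-1/2}$. Hence $\E|\sqrt n\,\hat W_n-M_\delta|\le CT(n\delta^2)^{-1/4}=o(T^{-1/2})$. The claim follows because the limit law in \eqref{eq:intro} is continuous.
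\end{proof}

\subsection{Asymptotics under the alternative: local power}

Consider the goodness-of-fit test that rejects when $\hat W_n$ exceeds a quantile of its null distribution, which can be simulated. By Remark \ref{rem:mean}, the unbinned statistic is much larger than $n^{-1/2}$ under the null hypothesis. Nevertheless the test detects alternatives at distance $n^{-1/2}$.

Indeed, $\Psi$ is injective, so every $h\ne0$ has some $h_k\ne0$. Then $(G_k+h_k)^2$ is strictly stochastically larger than $G_k^2$. By Theorem \ref{thm:main}b), the limiting power strictly exceeds the level for every bounded $h\ne0$. It is also the same for all sequences $\delta_n\to0$. Binning therefore costs no local power, however slowly the grid is refined.

\section{Discussion}\label{sec:dis}

\paragraph{Centering and speed of convergence}
Remark \ref{rem:mean} does not determine the mean to the precision $o(T^{-1/2})$ of the fluctuations. Our error terms are small powers of $1/\log n$. In practice the tests should be calibrated by simulation, by permutation, or by $M_\delta$.

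\paragraph{The assumptions}
Conditions (A1)--(A3) are sufficient, and we do not claim that they are necessary. For the densities of Theorem \ref{thm:valley}, the resistance $\int\rho^{-1/2}$ across the valley is finite exactly when $\gamma<2$. We expect the transition between the two kinds of limit to occur at $\gamma=2$, but have not proved this.

\paragraph{Other exponents}
For $W_p$, the scaling that leads to \eqref{eq:intro} suggests the operator $-\rho^{-1}\dv(\rho^{p/2}\nabla)$. Our proof uses the exact flux formulation of $W_1$ and does not cover $p>1$.

\paragraph{Higher dimensions}
The proof uses that every scale contributes equally to the variance of the flux, and that a constant flux can be created by a cheap Gaussian shift. Both facts are special to the plane.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica} 4, 259--264.
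\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2014). Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.} 163, 1405--1490.
\item Ambrosio, L., Goldman, M. and Trevisan, D. (2022). On the quadratic random matching problem in two-dimensional domains. \emph{Electron. J. Probab.} 27.
\item Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. \emph{Probab. Theory Related Fields} 173, 433--477.
\item Armegioiu, V., Goldman, M., Grotto, F. and Trevisan, D. (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
\item Armstrong, S., Kuusi, T. and Mourrat, J.-C. (2019). \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}. Springer.
\item Benedetto, D. and Caglioti, E. (2020). Euclidean random matching in 2D for non-constant densities. \emph{J. Stat. Phys.} 181, 854--869.
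\item Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27, 1903--1921.
\item Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. \emph{Phys. Rev. E} 90, 012118.
\item Chatzigeorgiou, G., Morfe, P., Otto, F. and Wang, L. (2022). The Gaussian free-field as a stream function: asymptotics of effective diffusivity in infra-red cut-off. arXiv:2212.14244.
\item del Barrio, E., Gin\'e, E. and Matr\'an, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. \emph{Ann. Probab.} 27, 1009--1071.
\item del Barrio, E., Gonz\'alez-Sanz, A., Loubes, J.-M. and Rodr\'iguez-V\'itores, D. (2025). Distributional limit theory for optimal transport. arXiv:2505.19104.
\item del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.} 47, 926--951.
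\item Feng, S. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions five and higher. arXiv:2610.14304.
\item Feng, S. and Mordant, G. (2026). Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.
\item Geng, J. (2012). $W^{1,p}$ estimates for elliptic problems with Neumann boundary conditions in Lipschitz domains. \emph{Adv. Math.} 229, 2427--2448.
\item Hille, E. (1976). \emph{Ordinary Differential Equations in the Complex Domain}. Wiley.
\item Huang, W., Wang, R., Wu, Y. and Meng, D. (2026). Exact endpoint asymptotics and almost-sure limits for uniform empirical measures in two dimensions. arXiv:2610.21070.
\item Hundrieser, S., Klatt, M., Munk, A. and Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. \emph{Bernoulli} 30, 2846--2877.
\item Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 341--346.
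\item M\"uller, S. (1999). A sharp version of Zhang's theorem on truncating sequences of gradients. \emph{Trans. Amer. Math. Soc.} 351, 4585--4597.
\item Murat, F. (1978). Compacit\'e par compensation. \emph{Ann. Scuola Norm. Sup. Pisa} 5, 489--507.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241.
\item Sommerfeld, M. and Munk, A. (2018). Inference for empirical Wasserstein distances on finite spaces. \emph{J. R. Stat. Soc. B} 80, 219--238.
\item Tameling, C., Sommerfeld, M. and Munk, A. (2019). Empirical optimal transport on countable metric spaces: distributional limits and statistical applications. \emph{Ann. Appl. Probab.} 29, 2744--2781.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:model}}\label{sec:modelproof}

It suffices to treat one sample. For two samples we use the same $N$, $D$ and $w_0$ for both and take the corresponding linear combination, whose squared coefficients sum to one.

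If $\delta<n^{-1/2}/K$, bin once more with a dyadic mesh between $n^{-1/2}/K$ and twice that number. This moves $\xi_n^\delta$ by at most $C/K$ and leaves $T$ unchanged. We may thus assume
\[
K\le2^{-N}/\delta\le2K^2,\qquad n4^{-N}\ge K^2.
\]

\paragraph{A crude bound}
Let $\xi'$ be a random signed measure of mass zero with $\E(\int f\,d\xi')^2\le\int f^2d\sigma$ for all $f$. Expanding a Lipschitz function along the dyadic levels gives
\[
\|\xi'^\delta\|_\KR\le C\sum_{Q\text{ of level }0}\langle x_Q\rangle|\xi'(Q)|+C\sum_{1\le2^l\le1/\delta}2^{-l}\sum_{Q\text{ of level }l}|\xi'(Q)|,
\]
where $x_Q$ is the center of $Q$. By Cauchy--Schwarz on each level,
\begin{equation}\label{eq:dyadic}
\E\|\xi'^\delta\|_\KR\le CT\Bigl(\int\langle x\rangle^5d\sigma\Bigr)^{1/2}.
\end{equation}

\paragraph{The density}
Let $w_0^2$ be the normalization of $(A_l\rho+T^{-C'})1_D$. Choose first $R$, and then $2^l$ and $T^{C'}$, as large powers of $T$. Then $l\le b$, and (A1) makes $\int\langle x\rangle^5|w^2-w_0^2|$ smaller than any prescribed power of $T$. Since $(w-w_0)^2\le|w^2-w_0^2|$, Cauchy--Schwarz gives the rest of a). Write $\mu_0=w_0^2dx$.

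The measure $w_0\alpha-\rho\,\iota\alpha=(w_0-w)\alpha+\rho\int(w-w_0)\alpha$ satisfies the hypothesis of \eqref{eq:dyadic} with $\sigma=2(w-w_0)^2dx+2T^{-C_0}\mu$. Its expected total variation is at most $C2^b$, so binning it has a negligible effect. This bounds the second term in d).

\paragraph{The Gaussian part}
By a maximal coupling of each observation we may replace $\mu$ by $\mu_0$, using \eqref{eq:dyadic} with $\sigma=2|\mu-\mu_0|$. In $n^{-1/2}\sum_i(\delta_{X_i}-\mu_0)$ we may then take a Poisson number of terms, using $\sigma=n^{-1/2}\mu_0$. The result is
\[
n^{-1/2}\sum_Q(N_Q-n_Q)(\lambda_Q-\mu_0)+n^{-1/2}\sum_Q\sum_{i\le N_Q}(\delta_{U_{Q,i}}-\lambda_Q).
\]
Here $Q$ runs over the cells of level $N$ in $D$, and $\lambda_Q$ is the uniform law on $Q$. The variables $U_{Q,i}\sim\lambda_Q$ and the Poisson variables $N_Q$, of means $n_Q=n\mu_0(Q)\ge K$, are all independent.

By Skorokhod embedding there are independent standard normal $G_Q$ with $\E(N_Q-n_Q-\sqrt{n_Q}\,G_Q)^2\le C\sqrt{n_Q}$. Replace $N_Q-n_Q$ by $\sqrt{n_Q}\,G_Q$ in the first sum, and $N_Q$ by $\lfloor n_Q\rfloor$ in the second. Both changes are covered by \eqref{eq:dyadic} with $\sigma=CK^{-1/2}\mu_0$. With $A_N\cW=2^N\sum G_Q1_Q$ on $D$, the first sum has become $w_0(\alpha+(A_N-A_b)\cW)$. Its expected total variation is at most $C2^N$, so binning moves it by at most $C2^N\delta\le C/K$.

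\paragraph{The remaining part}
For $t\in Q$ define a probability density $\mathsf k_t$ on $Q$ in three steps. Add to $t$, periodically in $Q$, a uniform variable on the centered square of side $\delta/K$. Round the result to the center of its bin. Then add a second, independent variable of the same kind. Put
\[
\eta=(w_0\sqrt n)^{-1}\sum_Q\sum_{i\le n_Q}(\mathsf k_{U_{Q,i}}-\E\mathsf k_{U_{Q,i}}).
\]
The first perturbation preserves $\lambda_Q$ and changes the bin with probability at most $C/K$. It is covered by \eqref{eq:dyadic} with $\sigma=C\mu_0^\delta/K$. The second moves a measure of expected total variation at most $C/\delta$ by at most $\delta/K$. This proves d).

The map $t\mapsto\mathsf k_t$ commutes with the reflection of $Q$, and $n_Q$ is constant on top cells. This gives the invariance. After rescaling $Q$ to the unit square, $\mathsf k_t$ and its Lipschitz constant in $t$ are moderate. Since $n_Q=nw_0^24^{-N}$, Cauchy--Schwarz shows that $\eta$ has a moderate Lipschitz constant as a function of the rescaled $U_{Q,i}$. These variables are Lipschitz images of Gaussian ones. Finally, a probability density on the unit square that is bounded by $K^C$ has squared $H^{-1}$ distance at most $C\log K$ from the uniform density. By independence of the $U_{Q,i}$, this gives the bound on $j$.\qed

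\subsection{Proof of Lemma \ref{lem:reg}}

\paragraph{Truncation}
We use the following form of the theorem of M\"uller (1999), and include a proof. For $u\in H^1(D)$, $f=(|\nabla u|-1)_+$ and $0<t<1/2$, there is a $1$-Lipschitz $v$ with
\begin{equation}\label{eq:trunc}
\|\nabla u-\nabla v\|_{L^2(D)}\le C\bigl(t|D|^{1/2}+t^{-3}\|f\|_{L^2(D)}\bigr).
\end{equation}
Extend $u$ periodically by reflections. By approximation we may assume that it is smooth. Let $E$ be the closed set where the maximal function of $f$ is at most $t^3$. Then $|D\setminus E|\le Ct^{-6}\|f\|^2_{L^2(D)}$. If $E$ is empty, $v=0$ will do.

Otherwise let $\tilde u(x)$ be the average of $u$ over the ball with center $x$ and radius $t\operatorname{dist}(x,E)$. This ball lies in a ball centered in $E$ whose radius is $2/t$ times larger. So the average of $f$ over it is at most $4t$, and $|\nabla\tilde u|\le(1+t)(1+4t)\le1+9t$. Since $\tilde u=u$ on $E$, the function $v=\tilde u/(1+9t)$ satisfies \eqref{eq:trunc}.

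\paragraph{Part a)}
From $L(z)\ge|z|$ we get $F\ge\|\xi\|_\KR$. The flux of least $L^2$ norm shows that $F\le T^C(1+\|\xi\|_{-1}^2)$. As $|\nabla u|\le1+\epsilon|z|$ and $\epsilon\int w_0|z|^2\le2F$, we have $\|f\|^2_{L^2(D)}\le T^C\epsilon F$. Now \eqref{eq:trunc} with $t=\epsilon^{1/8}$ gives $v$, at distance at most $T^C\epsilon^{1/8}(1+\|\xi\|_{-1})$. Since $L^*\ge-\epsilon$,
\[
F\le\langle\xi,v\rangle+\|\xi\|_{-1}\|\nabla u-\nabla v\|_{L^2(D)}+C\epsilon.
\]

\paragraph{Part b)}
We have $\epsilon\le D^2L\le2/\epsilon$. The claim follows on testing the difference of the equations for $\xi$ and $\xi'$ with $u-u'$.

\paragraph{Part c)}
The Gaussian part of $\xi$ has covariance at most $T^C$ and rank at most $T^C4^N$. The argument of \eqref{eq:Q}, with the Neumann eigenvalues of $D$, bounds its contribution to $\E\|\xi\|_{-1}^2$ by $T^C$. Lemma \ref{lem:model}c) bounds that of $\eta$.

If $l'\ge b$ and $A_{l'}h=0$, then $\|w_0h\|_{-1}\le T^C2^{-l'}\|h\|_{L^2(D)}$. By the Gaussian Poincar\'e inequality and Lemma \ref{lem:model}c), a real function of $\xi$ with moderate Lipschitz constant for $\|\cdot\|_{-1}$ has conditional variance at most $K^C4^{-l'}$ given $\cF_{l'}$. For $\|\xi\|_\KR$, take $l'=b$. For $A_lX$, take $l'=l+b$ and sum over its at most $T^C4^l$ coordinates in an orthonormal basis.\qed

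\subsection{Proof of Theorem \ref{thm:eff}}\label{sec:effproof}

\paragraph{The function $V$}
In the variable $t=r^2$, equation \eqref{eq:ode} reads $t\,d\sff/dt=(1/\sff-\sff+t)/2$. The derivative of the right side in $\sff$ at $(0,1)$ is $-1$, which is not a positive integer. By the Briot--Bouquet theorem (Hille, 1976) there is a unique analytic solution near $0$ with $\sff(0)=1$.

Since $((r\sff)^2)'\ge2r$, we have $\sff\ge1$. Hence $r^2/3\le\sff\le1+r^2/3$, and the solution is global. It follows that $\sff\asymp\langle r\rangle^2$, $|\sff'|/\sff\le C/\langle r\rangle$ and $\sfh\asymp\langle r\rangle^{-3}$. Differentiation gives
\[
\sfg'=r\sff\sfh,\qquad\sfg''=\sfh/\sff,\qquad\sfg-r\sfg'=\sfh.
\]
So $\sfg'$ increases to a finite limit, which determines $\kappa$, and $1-\sfg'\asymp\langle r\rangle^{-4}$. Also $\sfg-r$ decreases to $0$, and $\sfg(0)=\sfg''(0)=\kappa$. In the radial and tangential directions, with $r=|y|/\sqrt s$,
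\[
D^2V=s^{-1/2}\sfh\operatorname{diag}(1/\sff,\sff),\qquad\partial_sV=\frac{\sfh}{2\sqrt s}=\tfrac12\sqrt{\det D^2V}.
\]
These formulas give \eqref{eq:V}.

We treat two cases together.
\begin{itemize}
\item In the \emph{primal} case the state is $y\in\R^2$, and $r=|y|/\sqrt s$. We put $M=(D^2V)^{-1}$ and $\Sigma(M)=M/(2\sqrt{\det M})$.
\item In the \emph{dual} case the state $y$ lies in the open unit disc, and $r$ is defined by $\sfg'(r)=|y|$. We put $M=D^2V^*$ and $\Sigma(M)=M^{-1}/(2\sqrt{\det M})$.
\end{itemize}
In both cases
\[
M=\frac{\sqrt s}{\sfh}\operatorname{diag}(\sff,1/\sff),\qquad H:=\frac1{2\sqrt{\det M}}=\frac{\sfh}{2\sqrt s}.
\]
In the dual case $V^*=-2sH$ and $\partial_sV^*=-H$. Write $\Sigma=\Sigma(M(s,y))$, $|e|_{s,y}=|\Sigma^{-1/2}e|$ and $\cL=-\partial_s+\frac12\tr(\Sigma D^2)$.

\begin{lem}\label{lem:geom}
\begin{enumerate}[a)]
\item Let $d\le c$, $|s'-s|\le ds$ and $|y'-y|_{s,y}\le d\sqrt s$. Then $e^{-Cd}M(s,y)\le M(s',y')\le e^{Cd}M(s,y)$.
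\item We have $\cL H=0$, $|\Sigma^{1/2}\nabla H|^2=H^2r^2/(2s\sff)$ and $\|\Sigma^{1/2}D^2H\,\Sigma^{1/2}\|\le CH/s$.
\item If $C_1$ is large, then $\Upsilon=s^{-\beta}\bigl((\sqrt sH)^{1/3}+C_1\sqrt sH\bigr)$ satisfies $\cL\Upsilon\le0$ and $\Upsilon\asymp s^{-\beta}/\langle r\rangle$.
\end{enumerate}
\end{lem}

\begin{proof}
a) Since $\Sigma$ is a function of $M$, a continuity argument along the segment reduces the claim to
\[
\|M^{-1/2}(\partial_eM)M^{-1/2}\|\le C|e|_{s,y}/\sqrt s,\qquad\|M^{-1/2}(\partial_sM)M^{-1/2}\|\le C/s.
\]
Take the primal case and $s=1$, so that $\Sigma=\frac12\operatorname{diag}(\sff,1/\sff)$. For a radial unit vector $e$, the first norm is at most $|\sfh'|/\sfh+|\sff'|/\sff\le C\sff^{-1/2}$. For a tangential one the frame turns at rate $1/r$, and the norm is $(\sff-1/\sff)/r\le C\sff^{1/2}$. The bound on $\partial_sM$ follows by scaling. The map $\nabla V(s,\cdot)$ carries $M$ and the norms $|\cdot|_{s,y}$ of the primal case to those of the dual case, where $\partial_sM=M/(2s)$.

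b) In the primal case, $\cL H=0$ is the derivative in $s$ of the equation for $V$. The other claims follow from $\sfh'=-r\sfh/\sff$ and $|\sfh''|\le C\sfh/\sff$. In the dual case use $D^2H=-M/(2s)$ and $|\nabla H|=r/(2\sqrt s)$.

c) By b), $s\cL$ multiplies the two terms of $\Upsilon$ by $\beta-\frac16-r^2/(18\sff)$ and by $\beta-\frac12$. The first factor tends to $\beta-\frac13<0$ as $r\to\infty$. For bounded $r$, the second term dominates if $C_1$ is large.
\end{proof}

\paragraph{Reduction to one cell}
Condition on $\cF_m$ and rescale a cell of level $m$ to the unit square. Then $\zeta-A_m\zeta$ becomes $\zeta'=A_{N-m}\cW+\eta$, where $\cW$ now denotes white noise with its mean removed and $\eta$ is rescaled accordingly. It suffices to do two things. For a deterministic field $y$ with average $\bar y$, we construct $z^*$ with zero normal trace and $-\dv z^*=\zeta'$ such that
\begin{equation}\label{eq:cellU}
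\E\int|y+z^*|\le V(S,\bar y)+\tO(T^{-\beta})\Bigl(1+\int|y-\bar y|^2\Bigr).
\end{equation}
For a vector $q$ with $|q|\le1-T^{-2}$, we construct a centered $u^*\in H^1_0$ such that
\begin{equation}\label{eq:cellL}
\E\int\bigl(u^*\zeta'-L^*(q+\nabla u^*)\bigr)\ge-V^*(S,q)-\tO(T^{-1/2}).
\end{equation}
Summing \eqref{eq:cellU} over the cells with weights $w_0$ gives \eqref{eq:U}. For \eqref{eq:L}, use $L(z)\ge(q+\nabla u^*)\cdot z-L^*(q+\nabla u^*)$ and integrate by parts in each cell.

Let $\J_N=\nabla(-\Delta)^{-1}$ with Neumann boundary conditions, and let $\J_P$ be the same with periodic ones. If $|\bar y|>T^2$, then $z^*=\J_N\zeta'$ satisfies \eqref{eq:cellU} by Cauchy--Schwarz, because it is centered and $\E\int|z^*|^2\le CT$. So assume $|\bar y|\le T^2$.

Put $\Lambda_i=\exp(2\pi i)$ for integers $i$. Let $\cW_i$ be the part of $\cW$ with periodic frequencies $\omega\in\mathbb Z^2$, $\Lambda_i<|\omega|\le\Lambda_{i+1}$. Let $I$ be the largest integer with $\Lambda_I\le2^{N-m}e^{-b}$, and put $\cW^\circ=\sum_{b\le i<I}\cW_i$. The noise $\zeta''=A_{N-m}(\cW-\cW^\circ)+\eta$ is independent of $\cW^\circ$. We claim that
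\begin{equation}\label{eq:rest}
\E\int|\J_N\zeta''|^2\lesssim1,\qquad\E\int|\J_N\zeta'-\J_P\cW^\circ-\J_N\zeta''|^2\ \text{ is negligible}.
\end{equation}

For a Fourier mode $e_\omega$, integration by parts and the trace theorem on each side give
\[
\int|(\J_N-\J_P)e_\omega|^2\le C|\omega|^{-2}\bigl(\langle\omega_1\rangle^{-1/2}+\langle\omega_2\rangle^{-1/2}\bigr).
\]
The sum over $|\omega|\ge\Lambda$ is at most $C\Lambda^{-1/2}$. Also, $\J_N$ and $\J_P$ have norm at most $C2^{m-N}$ on the kernel of $A_{N-m}$. These two facts give the second claim in \eqref{eq:rest}, and they let us use $\J_P$ for the Gaussian part of the first. The frequencies of $\cW-\cW^\circ$ below $2^{N-m}$ fill $O(b)$ bands and contribute $O(b)$. On the higher frequencies, $\J_PA_{N-m}$ has norm at most $C2^{m-N}$ and rank at most $4^{N-m}$, so they contribute $O(1)$. Lemma \ref{lem:model}c) covers $\eta$.

\paragraph{A controlled martingale}
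Put $s_0=b^3$, $s(\tau)=s_0+I-\tau$ and $S=s(b)$. Then $S=T+\tO(m)$. Enlarging the probability space, let $\cW_i^t$, $0\le t\le1$, be independent Brownian motions with $\cW_i^1=\cW_i$. For a constant matrix $M>0$, let $v_i^t(x;M)$ be the periodic solution of $-\dv(M\nabla v)=\cW_i^t$ with mean zero.

Let $\mathcal O$ be the ball $\{|y|\le K\}$ in the primal case and $\{|y|\le1-1/K\}$ in the dual case, and let $\pi_{\mathcal O}$ be the projection on it. On $[s_0,S]\times\mathcal O$, the matrices $M$, $M^{-1}$ and $\nabla_yM$ are moderate. Start from $Y_b=\bar y$ or $Y_b=q$. For $b\le i<I$ put $i^-=\max(i-b,b)$ and
\[
M_i(x)=M\bigl(s(i^-),\pi_{\mathcal O}Y_{i^-}(x)\bigr),\qquad
Y_{i+t}(x)=Y_i(x)+\begin{cases}M_i(x)\nabla v_i^t(x;M_i(x))&\text{(primal)},\\ \nabla v_i^t(x;M_i(x))&\text{(dual)}.\end{cases}
\]
The gradient here acts on the first argument only. The construction commutes with translations, so the law of $Y(x)$ does not depend on $x$.

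The average of $1/(e\cdot Me)$ over unit vectors $e$ is $(\det M)^{-1/2}$. Differentiating in $M$, the average of $e\otimes e/(e\cdot Me)^2$ is $M^{-1}/(2\sqrt{\det M})$. We compare the sums over a band with integrals, at an error of $K^C/\Lambda_i$. For fixed $x$, it follows that $Y_\tau(x)$ is a continuous martingale whose covariance rate on $[i,i+1]$ is $\Sigma(M_i)$, and that
\begin{equation}\label{eq:gain}
\E\,v_i^1(x;M)\,\cW_i(x)=(\det M)^{-1/2},
\end{equation}
both up to negligible errors. We omit such errors in the next step. The second moments of $Y$ are moderate.

\paragraph{The martingale at a fixed point}
Stop $Y$ at the first time $\vartheta$ at which one of two things happens: $Y_\tau\in\partial\mathcal O$, or $|Y_\tau-Y_{i'}|_{s(i'),Y_{i'}}=b$ for some integer $i'\ge b$ in $[\tau-b-1,\tau]$. Put $d=b/\sqrt{s(\tau)}\le b^{-1/2}$. Before $\vartheta$, Lemma \ref{lem:geom}a) shows that $M=M(s(\tau),Y_\tau)$ is within a factor $e^{Cd}$ of $M(s(i'),Y_{i'})$ for all these $i'$. In particular it is within that factor of the current $M_i$. By the exponential martingale inequality, the second kind of stopping has probability at most $CTe^{-cb}$.

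By It\^o's formula, the drift of $\Phi(s(\tau),Y_\tau)$ before $\vartheta$ is $\cL\Phi+O(d)\|\Sigma^{1/2}D^2\Phi\,\Sigma^{1/2}\|$ for smooth $\Phi$. The integral of $d/s$ over time is bounded. So Lemma \ref{lem:geom} and Gronwall's inequality give, for the stopped process at every time and for $\lambda\ge1$,
\begin{equation}\label{eq:lyap}
\E H\le CT^{-1/2},\qquad\E\Upsilon\le CT^{-\beta},\qquad\E H^{-\lambda}\le T^{C\lambda^2}.
\end{equation}
For the last bound we used that $H\ge T^{-C}$ initially, and that the drift of $H^{-\lambda}$ is at most $C\lambda^2H^{-\lambda}/s$. On $\partial\mathcal O$ we have $H\le K^{-1/2}$. The choice $\lambda=c\log T$ now shows that $\mathbb P(\vartheta<I)$ is negligible.

Put $\mathsf N=M^{-1/2}M_iM^{-1/2}$, which is within $O(d)$ of the identity. In the primal case the drift of $V$ is
\[
H\Bigl(\frac{\tr\mathsf N}{2\sqrt{\det\mathsf N}}-1\Bigr)=O(d^2H).
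\]
In the dual case the drift of $V^*$ is
\[
H\Bigl(1+\frac{\tr\mathsf N^{-1}}{2\sqrt{\det\mathsf N}}\Bigr)=(\det M_i)^{-1/2}+O(d^2H).
\]
In both formulas the terms of first order in $d$ cancel. By \eqref{eq:lyap}, the expected time integral of $d^2H$ is $\tO(T^{-1/2})$. Using $V\ge|y|$ and the bound on $\Upsilon$, we conclude in the primal case that
\begin{equation}\label{eq:primal}
\E|Y_I|\le V(S,\bar y)+\tO(T^{-1/2}),\qquad\E(1+|Y_I|)^{-1}\lesssim T^{-\beta}.
\end{equation}
In the dual case $V^*=-2s_0H$ at the final time, and so
\begin{equation}\label{eq:dual}
\sum_i\E(\det M_i)^{-1/2}\ge-V^*(S,q)-\tO(T^{-1/2}).
\end{equation}

\paragraph{From the martingale to admissible fields}
The field $M\nabla v_i^1-\J_P\cW_i$ has zero mean and zero divergence. Write it as $\nabla^\perp\psi_i(x;M)$, with $\psi_i$ of mean zero. For $j\le2$, the $j$-th derivatives in $x$ of $v_i^1$, $\psi_i$, $\partial_Mv_i^1$ and $\partial_M\psi_i$ have standard deviation at most $K^C\Lambda_i^{j-1}$. Also $M_i$ is independent of $\cW_i$. Hence $d_i=(\E|\nabla Y_i(x)|^2)^{1/2}$ satisfies
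\[
d_b=0,\qquad d_{i+1}\le d_i+K^C(\Lambda_i+d_{i^-}).
\]
Either $d_{i^-}=0$ or $i^-=i-b$, and $\Lambda_{i-b}/\Lambda_i$ is negligible. By induction, $d_i\le K^C\Lambda_i$. When we differentiate $v_i^1(x;M_i(x))$ or $\psi_i(x;M_i(x))$, the term containing $\nabla M_i$ therefore has root mean square at most $K^Cd_{i^-}/\Lambda_i$, which is negligible.

Let $\theta$ be a cutoff that vanishes on the boundary of the square and equals one outside a layer of width $\Lambda_b^{-1/2}$. In the primal and dual case, respectively, put
\[
z^*=\J_N\zeta'+\nabla^\perp\Bigl(\theta\sum_i\psi_i(\cdot\,;M_i)\Bigr),\qquad u^*=\theta\sum_iv_i^1(\cdot\,;M_i).
\]
The two sums have root mean square at most $K^C/\Lambda_b$, and their gradients have moderate root mean square at every point. So the cutoff has a negligible effect on the gradients. Up to errors negligible in mean square,
\[
y+z^*=Y_I+(y-\bar y+\J_N\zeta''),\qquad q+\nabla u^*=Y_I.
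\]

In the primal case choose $x$ uniformly at random. By stationarity, $Y_I(x)$ is independent of $(x,\zeta'')$. The bracket is centered, and by \eqref{eq:rest} its second moment is $\mathsf v\lesssim1+\int|y-\bar y|^2$. Conditioning on $Y_I$ and using
\[
\sqrt{|Y_I|^2+\mathsf v}\le|Y_I|+2(1+\mathsf v)/(1+|Y_I|),
\]
we obtain \eqref{eq:cellU} from \eqref{eq:primal}.

In the dual case, $L^*(q')\le(|q'|-1)_+^2/(2\epsilon)$ for all $q'$, and $|Y_I|\le1$ outside an event of negligible probability. So $\E\int L^*(q+\nabla u^*)$ is bounded above by a negligible quantity. In $\E\int u^*\zeta'$ we may replace $\zeta'$ by $\cW^\circ$. Products of different bands have mean zero, as one sees by conditioning on everything before the later band. Thus \eqref{eq:gain} and \eqref{eq:dual} give \eqref{eq:cellL}.\qed

\subsection{Proof of Theorem \ref{thm:lin}}

Take $\beta=0.33$, $m=\lfloor T^{0.72}\rfloor$ and $\cE=T^{0.17}$. Let $\J=\nabla(-\Delta)^{-1}$ act separately on each top cell with Dirichlet boundary conditions. Let $\J_N$ be the same with Neumann conditions. Put
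\[
P=p-\J\zeta,\qquad Z=z-\J\zeta.
\]
In every top cell, $P$ is a gradient and $Z$ is divergence free. Lemma \ref{lem:reg}c) applies to both.

\paragraph{Linear estimates}
On a top cell, with unweighted $L^2$ norms, $\|\nabla\J h\|\le\|h\|$. If $A_lh=0$, or if $l=b$, then for every cell $Q$ of level $l'\ge l$,
\begin{equation}\label{eq:J}
\|\J h\|\le C2^{-l}\|h\|,\qquad\Bigl|\fint_Q\J h\Bigr|\le C\sqrt{l'-l+1}\,\|h\|.
\end{equation}
The first bound follows from the Poincar\'e inequality. For the second, rescale the cell of level $l$ that contains $Q$, and use $\|f\|_{L^r}\le C\sqrt r\|f\|_{H^1}$ with $r=l'-l+2$.

On the unit square, $\J_N-\J$ maps functions of mean zero to gradients of harmonic functions, and these are orthogonal to the range of $\J$. This operator is Hilbert--Schmidt. Indeed, for a cosine mode of frequency $\omega$, compare the harmonic function with the Neumann solution cut off to a boundary layer of width $1/|\omega|$. The Dirichlet principle bounds its energy by $C|\omega|^{-3}$.

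\paragraph{Step 1: a rough linearization}
We show that
\begin{equation}\label{eq:rough}
\|\Pi_mP\|_2^2\lesssim\cE,\qquad\Pi_mZ=Z'+Z''\quad\text{with}\quad\|Z'\|_2^2\lesssim\cE,\quad\|Z''\|_1\lesssim\cE/\sqrt T.
\end{equation}

Let $\chi=\J A_{m-b}\zeta$. By \eqref{eq:J}, $A_m\chi$ is Gaussian with variance at most $Cm$ at every point. Let $\Gamma=A_m\chi$ where $|A_m\chi|\le c\sqrt T$, and $\Gamma=0$ elsewhere. Then $\|\Gamma-\chi\|_2$ is negligible and $\|\Pi_m\J\zeta-\Gamma\|_2\lesssim1$. By \eqref{eq:V},
\begin{equation}\label{eq:cubic}
\|\nabla V(S,\Gamma)/a-\Gamma\|_2^2\lesssim m^3/T^2\le\cE.
\end{equation}
Put $\bar V=\E\int w_0V(S,\Gamma)$. Let $f,f'$ be fields in the range of $\Pi_m$ with $|f|\le\sqrt T/4$ and $|f'|\le C\sqrt T$.

Apply \eqref{eq:L} to $q=a\Gamma+f/\sqrt T$. By \eqref{eq:V},
\[
q\cdot\Gamma-V^*(S,q)\ge V(S,\Gamma)-C\sqrt T\,|q-\nabla V(S,\Gamma)|^2.
\]
We have $(\chi,Z)=0$ by integration by parts, and $(\chi,\J\zeta-\chi)=0$ by independence. So $(\Gamma,\Pi_mz-\Gamma)$ is negligible. With \eqref{eq:cubic} this gives
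\begin{equation}\label{eq:low}
\sqrt T(\E F-\bar V)\ge(f,\Pi_mz-\Gamma)-C\|f\|_2^2-\tO(\cE).
\end{equation}

Next put $y^0=y^\alpha+\J_N(A_m-A_b)\zeta$. Then
\[
y^0-\chi=(y^\alpha-\J\alpha)+(\J_N-\J)(A_m-A_b)\zeta+\J(A_m-A_{m-b})\zeta.
\]
Each of the three terms has norm $\tO(1)$ and is orthogonal to $\chi-\J\alpha$. Hence $\|y^0-\Gamma\|_2\lesssim1$ and $(\Gamma,y^0-\Gamma)=\tO(1)$. By convexity,
\[
F(\xi)+a\int w_0\,p\cdot f'\le F(\xi-\dv(w_0f')).
\]
We bound the right side by Lemma \ref{lem:reg}a), \eqref{eq:yalpha} and \eqref{eq:U} with $y=y^0+f'$. Expanding $V$ around $\Gamma$ by \eqref{eq:V} and \eqref{eq:cubic}, we get
\begin{equation}\label{eq:up}
\sqrt T(\E F-\bar V)\le-\kappa(f',\Pi_mp-\Gamma)+C\|f'\|_2^2+\tO(\cE).
\end{equation}

Now combine \eqref{eq:low} and \eqref{eq:up}. First take $f'=0$, and let $f$ be a small multiple of the projection of $X=\Pi_mz-\Gamma$ on the ball of radius $\sqrt T$. This gives $\|\min(|X|^2,\sqrt T|X|)\|_1\lesssim\cE$, and hence the claim for $Z$. By Lemma \ref{lem:reg}a), $\Pi_mp-\Gamma$ is within $\|\cdot\|_2$-distance one of a field in the range of $\Pi_m$ that is bounded by $C\sqrt T$. Taking $f=0$ and $f'$ a small multiple of that field gives the claim for $P$.

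Since $A_k\bar p=A_k\E[\Pi_mP\mid\alpha]+A_k\J\alpha$ for $b\le k\le m$, the first bound of the theorem follows for every such $k$.

\paragraph{Step 2: choice of the level}
Let $B$ range over the powers of two in $[b^2,m/8]$. There are $O(\log T)$ of them. For every $X$,
\[
\sum_{m/4\le k\le m/2}\|(\Pi_{k+2B}-\Pi_k)X\|_2^2\le2B\|X\|_2^2.
\]
So there is one $k\in[m/4,m/2]$ such that, for all $B$,
\begin{equation}\label{eq:window}
\|(\Pi_{k+2B}-\Pi_k)P\|_2^2+\|(\Pi_{k+2B}-\Pi_k)Z'\|_2^2\lesssim\cE B/m.
\end{equation}
Put $\alpha'=(A_k-A_b)\zeta$. The fields $\Pi_kP$ and $\Pi_kZ$ are functions of $\alpha+\alpha'$. Define
\[
\hat P=(\Pi_kP)(\alpha+\alpha')+(\Pi_kP)(\alpha-\alpha'),
\]
define $\hat Z$ in the same way, and put $\hat R=\hat P-\hat Z$. Since $\alpha'$ is symmetric and independent of $\alpha$, we have $\E[\hat R\mid\alpha]=2A_k(\bar p-\bar z)$. It remains to prove that
\begin{equation}\label{eq:goal}
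\|\hat R\|_1\lesssim\cE/\sqrt m.
\end{equation}

Fix $B$, and put $k'=k+B$, $k''=k'+b$ and $l=k''+b$. For a point $x$, let $Q\supset Q'\supset Q''$ be its cells of levels $k$, $k'$ and $k''$. Call $x$ \emph{regular} if, for every $B$,
\[
\operatorname{dist}(x,\partial Q)\ge2^{1-k-b}\qquad\text{and}\qquad\operatorname{dist}(Q'',\partial Q')\ge2^{-k'-b/4}.
\]
The other points have negligible measure, and $\|\hat R\|_2$ is moderate. So we may ignore them. Define
\begin{align*}
e(x,\zeta)={}&\Bigl(\fint_{Q''}|A_lP-\Pi_kP|^2\Bigr)^{1/2}+\fint_{Q''}|A_lZ-\Pi_kZ|\\
&+2^{-b/8}\Bigl(\fint_{Q''}\bigl(|P-\Pi_kP|^2+|Z-\Pi_kZ|^2\bigr)+\fint_{Q'}|\J\zeta|^2\Bigr)^{1/2}.
\end{align*}
By Lemma \ref{lem:reg}c), $A_lZ-\Pi_kZ$ differs negligibly from $A_l(\Pi_{l+b}-\Pi_k)(Z'+Z'')$, and similarly for $P$. Since $l+b\le k+2B$, \eqref{eq:rough} and \eqref{eq:window} give
\begin{equation}\label{eq:e}
e\le e'+e'',\qquad\|e'\|_2^2\lesssim\cE B/m,\qquad\|e''\|_1\lesssim\cE/\sqrt T.
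\end{equation}

\paragraph{Step 3: two deterministic lemmas}

\begin{lem}\label{lem:divcurl}
On the unit square let $X$ be a gradient and $X'$ a divergence-free field, both in $L^2$. For a fixed smooth $\theta$ with compact support in the interior,
\[
\Bigl|\int\theta X\cdot X'\Bigr|\le C\|A_bX\|_{L^2}\|A_bX'\|_{L^1}+C2^{-b/2}\|X\|_{L^2}\|X'\|_{L^2}.
\]
\end{lem}

\begin{proof}
Write $X'=\nabla^\perp\psi$, where $\psi$ has mean zero on an interior square $Q_0$ containing the support of $\theta$. The integral equals $-\int\psi X\cdot\nabla^\perp\theta$. By the Poincar\'e inequality, replacing $X$ by $A_bX$ costs at most $C2^{-b}\|X\|_{L^2}\|X'\|_{L^2}$. Mollify $\psi$ at scale $t=2^{-b/2}$ and use the embedding $W^{1,1}\subset L^2$. This gives $\|\psi\|_{L^2(Q_0)}\le C\|A_bX'\|_{L^1}+C(t+2^{-b}/t)\|X'\|_{L^2}$.
\end{proof}

\begin{lem}\label{lem:shift}
For regular $x$ and $y\in\R^2$ there is an $h$ in the range of $A_{k'-b}-A_k$ with $\fint_{Q''}\J h=y$ and $\|h\|_{L^2(dx)}\le C_2|y|/\sqrt B$, where $C_2\ge1$ is a constant.
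\end{lem}

\begin{proof}
Put $\phi(x')=y\cdot(x'-x)\,\vartheta(\log|x'-x|)$. Choose $\vartheta$ equal to one for $|x'-x|\le2^{-k'}$ and to zero for $|x'-x|\ge2^{-k-b}$, with $|\vartheta'|+|\vartheta''|\le C/B$. Then $h_0=-\Delta\phi$ is supported in $Q$ and satisfies $A_kh_0=0$. Its norm is at most $C|y|/\sqrt B$, and $\J h_0=y$ on $Q''$. By \eqref{eq:J}, replacing $h_0$ by $A_{k'-b}h_0$ changes $\fint_{Q''}\J h_0$ by at most $C|y|\sqrt{b/B}\le|y|/2$. The resulting linear map of $y$ thus has an inverse of norm at most two.
\end{proof}

\paragraph{Step 4: comparison with a reflected configuration}
Let $\sfr$ reflect every cell of level $k'$ through its center, and put
\[
\cT\zeta=\alpha-(A_{k'}-A_b)\zeta+(\zeta-A_{k'}\zeta)\circ\sfr.
\]
By Lemma \ref{lem:model}, $\cT\zeta$ has the law of $\zeta$. Let $h$ lie in the range of $A_{k'-b}-A_k$. We compare the optimizers for $\zeta^1=\zeta+h$ and $\zeta^2=\cT\zeta$, marking them by superscripts.

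Since $\nabla L$ is odd and monotone, $(p^1+p^2\circ\sfr)\cdot(z^1+z^2\circ\sfr)\ge0$. On $Q'$ this reads
\begin{equation}\label{eq:mono}
(\Xi+\hat P+X)\cdot(\Xi+\hat Z+X')\ge0,
\end{equation}
where $\hat P$ and $\hat Z$ are constant and
\[
\Xi=\J\zeta^1+(\J\zeta^2)\circ\sfr,\qquad X=P^1+P^2\circ\sfr-\hat P,\qquad X'=Z^1+Z^2\circ\sfr-\hat Z.
\]
On $Q'$ the field $X$ is a gradient and $X'$ is divergence free. The field $\Xi$ is a gradient, and $-\dv\Xi=\zeta^1-\zeta^2\circ\sfr$ is constant on $Q'$. So the components of $\Xi$ are harmonic there.

Put $\mathsf e=e(x,\zeta^1)+e(\sfr x,\zeta^2)$. For regular $x$, the interior gradient estimate bounds the oscillation of $\Xi$ on $Q''$ by
\[
C2^{-b/2}\Bigl(\fint_{Q'}|\Xi|^2\Bigr)^{1/2}\le C2^{-3b/8}\mathsf e.
\]
Rescale $Q''$ to the unit square, and take $\theta\ge0$ of integral one in Lemma \ref{lem:divcurl}. By the definition of $e$,
\[
\|A_bX\|_{L^2}+\|A_bX'\|_{L^1}\le\mathsf e,\qquad\|X\|_{L^2}+\|X'\|_{L^2}\le C2^{b/8}\mathsf e.
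\]
Hence $|\int\theta X|+|\int\theta X'|\le C\mathsf e$ and $|\int\theta X\cdot X'|\le C\mathsf e^2$. Put $y=\fint_{Q''}\Xi+(\hat P+\hat Z)/2$. Integrating \eqref{eq:mono} against $\theta$ gives
\[
0\le|y|^2-|\hat R|^2/4+C\mathsf e(|y|+|\hat R|)+C\mathsf e^2,
\]
and therefore
\begin{equation}\label{eq:minty}
|\hat R(x)|\le C(|y|+\mathsf e).
\end{equation}

\paragraph{Step 5: the Gaussian shift}
We now choose $h$ to make $y$ small. Put $\sigma=(A_{k'-b}-A_k)\zeta$ and $\zeta^\circ=\zeta-\sigma$. Then $\sigma$ is a standard Gaussian vector in the range of $A_{k'-b}-A_k$, and it is independent of $\zeta^\circ$. The fields $\hat P$, $\hat Z$ and $\hat R$ depend on $\zeta^\circ$ only. We have
\[
y=\Xi_B^\circ+\tfrac12(\hat P+\hat Z)+\fint_{Q''}\J h+\varrho,
\]
where
\[
\Xi^\circ_B=A_{k''}\bigl(\J\zeta^\circ+(\J\cT\zeta^\circ)\circ\sfr\bigr),\qquad\varrho=A_{k''}\bigl(\J\sigma-(\J\sigma)\circ\sfr\bigr).
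\]
By the Poincar\'e inequality on the cells of level $k'$, $\|\varrho\|_2\le C2^{-k'}\|\sigma\|_2$ is negligible. The contribution of $\alpha'$ to $\Xi^\circ_B$ is negligible for the same reason. The contributions of $\alpha$ and of $\zeta-A_{k'-b}\zeta$ are $\tO(1)$, by \eqref{eq:J} and Lemma \ref{lem:model}c). Thus $\|\Xi_B^\circ\|_2\lesssim1$.

Fix a regular $x$, and fix $\zeta^\circ$ such that $|\Xi^\circ_B|+|\hat P|+|\hat Z|\le\sqrt B/C_2$ at $x$. Lemma \ref{lem:shift} gives an $h$ of norm at most one, not depending on $\sigma$, for which $y=\varrho$. The laws of $\sigma$ and $\sigma+h$ are within total variation distance $1/2$. Put
\[
\tilde e_B(x)=\E\bigl[e(x,\zeta)+e(\sfr x,\cT\zeta)+|\varrho(x)|\bigm|\zeta^\circ\bigr].
\]
By Markov's inequality, the two conditions
\[
e(x,\zeta+h)\le10\,\tilde e_B(x),\qquad e(\sfr x,\cT\zeta)+|\varrho(x)|\le10\,\tilde e_B(x)
\]
hold with conditional probabilities at least $4/10$ and $9/10$. So some value of $\sigma$ satisfies both. The left side of \eqref{eq:minty} does not depend on $\sigma$. Therefore
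\begin{equation}\label{eq:key}
|\hat R|\le C\tilde e_B\qquad\text{wherever}\qquad|\Xi^\circ_B|+|\hat P|+|\hat Z|\le\sqrt B/C_2.
\end{equation}
Moreover $\tilde e_B\le\tilde e_B'+\tilde e_B''$, with the bounds of \eqref{eq:e}.

\paragraph{Step 6: conclusion}
Put $U=b+|\hat P|+|\hat Z|+\max_B|\Xi^\circ_B|$. By \eqref{eq:rough}, $U\le U'+U''$ with $\|U'\|_2^2\lesssim\cE$ and $\|U''\|_1\lesssim\cE/\sqrt T$. Hence
\[
\|U\wedge\sqrt m\|_2^2\lesssim\cE,\qquad\|U1_{\{U>c\sqrt m\}}\|_1\lesssim\cE/\sqrt m.
\]
Where $U\le c\sqrt m$, use \eqref{eq:key} with a $B$ such that $C_2U\le\sqrt B\le2C_2U$. Elsewhere use $|\hat R|\le U$. At regular points this gives
\[
|\hat R|\le C(U\wedge\sqrt m)\max_B\frac{\tilde e_B'}{\sqrt B}+C\sum_B\tilde e_B''+U1_{\{U>c\sqrt m\}}.
\]
By Cauchy--Schwarz, the first term has $\|\cdot\|_1$-norm $\tO(\sqrt{\cE}\sqrt{\cE/m})$. The other two are also $\tO(\cE/\sqrt m)$. This proves \eqref{eq:goal}, and $\cE/\sqrt m\le CT^{-0.19}$.\qed

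\subsection{Proof of Theorem \ref{thm:classes}}

\paragraph{Part a)}
The density has bounded variation and satisfies $\rho\le Ce^{-c|x|}$. This gives (A1). We use two known facts.

First, the Poincar\'e constant of a log-concave probability measure is at most a universal multiple of the trace of its covariance matrix (Bobkov, 1999). Up to a factor depending on $\sup|\chi|$, this applies to $\nu$ and to the restriction of $\mu$ to any square.

Second, let $\mathsf P_t$ be the semigroup of the form $\int|\nabla v|^2d\nu$ on $L^2(\nu)$. The support of $\nu$ is convex and $-\log w$ is semiconvex, so the curvature of this weighted space is bounded below. Hence $\mathsf P_th$ has Lipschitz constant at most $C(t\wedge1)^{-1/2}\sup|h|$ (Ambrosio, Gigli and Savar\'e, 2014, Section 6).

For (A2), tile a centered square of side $C\log k$ by $O(k)$ squares $Q$ with $\operatorname{diam}(Q)^2\sup_Qw\le C/k$. This is possible by the exponential decay of $w$. We may also assume that $w\le1/k$ outside the large square. Let $f\in L^2_0(\mu)$ have $\mu$-integral zero on each $Q$, and let $\int v\,d\nu=0$. The Poincar\'e inequalities on the squares and for $\nu$ give
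\[
\Bigl(\int fv\,d\mu\Bigr)^2\le\frac Ck\int f^2d\mu\int|\nabla v|^2d\nu.
\]
Without the constraints on the squares, the same holds with $C$ in place of $C/k$. So $\Psi$ exists, and the min--max principle gives (A2).

For (A3), consider the sets $\Omega_i=\{\sqrt{\rho_1}>2^{-i}\sup\sqrt{\rho_1}\}$, $i\ge1$. They are convex, contain a fixed ball and have diameter at most $Ci$. So the constant of the embedding $H^1(\Omega_i)\subset L^6(\Omega_i)$ is at most $Ci^C$. For $\int v\,d\nu=0$ it follows that
\[
\|vw\|_{L^6(dx)}\le C\sum_i2^{-i}i^C2^{i/2}\bigl(\|v\|_{L^2(\nu)}+\|\nabla v\|_{L^2(\nu)}\bigr)\le C\|\nabla v\|_{L^2(\nu)}.
\]
We may assume that $\Theta$ is large. Put $M=\Theta^{3/4}$ and $h=fw$, so that $\|h\|_{L^2(dx)}\le1$. Let $h_1=h1_{\{|h|\le M\}}$. Then $\|h-h_1\|_{L^{6/5}(dx)}\le M^{-2/3}$. The function $\psi=\int_0^{t_0}\mathsf P_th_1\,dt$, with $t_0=C\log M$, has Lipschitz constant at most $CM\log M\le\Theta$. For $v$ as above,
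\[
\int(\Psi f-\nabla\psi)\cdot\nabla v\,d\nu=\int(h-h_1)vw\,dx+\int(\mathsf P_{t_0}h_1)v\,d\nu\le CM^{-2/3}\|\nabla v\|_{L^2(\nu)},
\]
where the last integral is bounded by the spectral gap. Since $M^{-4/3}=1/\Theta$, this proves (A3).

\paragraph{Part b)}
Assumption (A1) is clear. Assumption (A2) follows by comparison with the Neumann Laplacian and Weyl's bound.

For (A3) we use the following result of Geng (2012). On a bounded planar Lipschitz domain, the Neumann problem with symmetric, uniformly elliptic coefficients of vanishing mean oscillation satisfies the $W^{1,r}$ estimate for $4/3\le r\le4$. Thus $\Psi f=\nabla\phi$ with $\|\phi\|_{W^{1,3}}\le C\|f\|_{L^2(\mu)}$. Extend $\phi$ to $\R^2$, and let $\mathcal M$ be the maximal function of $|\nabla\phi|$. The standard Lipschitz truncation gives a $\Theta$-Lipschitz $\psi$ that equals $\phi$ on $\{\mathcal M\le c\Theta\}$. Then
\[
\int|\nabla\phi-\nabla\psi|^2\le C\int_{\{\mathcal M>c\Theta\}}\mathcal M^2\le\frac C\Theta\int\mathcal M^3\le\frac C\Theta,
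\]
which is (A3).\qed

\end{document}
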